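# Tight worst-case bounds on partition-based enumeration for the project duration problem with partially renewable resources and general temporal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially renewable resources limit the consumption of a resource over an arbitrary set of periods. We study the project duration problem with such resources and with minimum and maximum time lags. For $n$ activities, $m$ resources and processing times below $\bar p$, Watermeyer and Zimmermann (2022) gave a binary enumeration scheme of depth $O(nm\min\{\bar p,\,nm\log^2\bar p\})$. We present a scheme that uses the same relaxation, needs polynomial time per node, and has depth at most $(n-1)m\lceil\log_2\bar p\rceil$. Its tree has at most $M$ leaves, where $M$ is the number of maximal resource usage matrices that respect the capacities. Among binary schemes that use this relaxation and do not prune by the objective value, both bounds are optimal in the worst case. The number of leaves is exactly optimal for all processing times, demands and capacities, and the depth is optimal up to a constant factor that tends to one as $\bar p$ grows. With pseudo-polynomial time per node and a bounded number of distinct demands per resource, we obtain depth $\log_2M+O(n)$. For large $n$ and $m\ge2$, depth $\Omega(nm\log\bar p)$ remains necessary for branch-and-bound algorithms that split one start time domain in two at each step and test one resource at a time.

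**Keywords** Project scheduling · Branch and bound · Partially renewable resources · Minimum and maximum time lags · Worst-case analysis

## 1 Introduction

Many restrictions in timetabling and workforce planning limit the total use of a resource over a set of periods, such as all weekends of a month. Partially renewable resources express these restrictions directly. Böttcher et al. (1999) and Schirmer (1999) brought them into project scheduling, and Alvarez-Valdes et al. (2008) developed heuristics for the resulting problem.

Watermeyer and Zimmermann (2020) added minimum and maximum time lags and solved the extended problem, RCPSP/max-π, by a relaxation-based branch-and-bound algorithm. A constructive algorithm appears in Watermeyer and Zimmermann (2023). The work closest to ours is Watermeyer and Zimmermann (2022). Their scheme splits the start time domain of one activity according to its usage of one resource. Their Theorem 1 and Lemma 1 show that the scheme is complete and sound and has depth

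$$O\big(nm\min\{\bar p,\;nm\log^2\bar p\}\big).\tag{1}$$

Here $n$ is the number of activities, $m$ the number of resources, and $\bar p-1$ the longest processing time. We know of no better bound in these parameters. Ordinary bisection of the start times gives depth $O(n\log\bar d)$, which depends on the planning horizon $\bar d$. All logarithms are to base two.

In this paper, we improve (1) and show that the improvement is best possible in the worst case. Let $M\le\bar p^{(n-1)m}$ be the number of maximal usage matrices that respect the capacities. Let $\Delta$ be the largest number of distinct positive demands for one resource, and let $I$ bound the number of intervals in the period sets that concern one activity. We obtain three binary schemes.

| Scheme | Depth at most | Further property | Time per node |
|---|---|---|---|
| Theorem 1 | $(n-1)m\lceil\log\bar p\rceil$ | at most $M$ leaves | polynomial |
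| Theorem 2 | $\log M+n\min\{m,\Delta\}$ | at most $M$ leaves | pseudo-polynomial |
| Theorem 3 | $n\lceil\log(2\bar pI)\rceil$ | domains are intervals | polynomial |

Bound (1) concerns enumeration without pruning by the objective value. In that setting, we show that $M$ leaves are needed in the worst case, whatever the processing times, demands and capacities. The optimal worst-case depth is then

$$\Theta\big(n\min\{m\log\bar p,\ \log(\bar pI)\}\big).$$

We also show that the earlier scheme attains both terms of (1) if its free choices are made badly. Finally, we allow pruning and all consistency tests that examine a single resource. For large $n$ and $m,I\ge2$, each of the orders $nm\log\bar p$ and $n\log(\bar pI)$ then remains optimal in its own parameters, as long as one domain is split at a time.

Several tools are borrowed. Treating the variables of a knapsack inequality by decreasing weight comes from the theory of threshold and regular Boolean functions, where it yields one disjoint subcube per extremal solution (Peled and Simeone 1985; Ball and Provan 1988). Extremal integer solutions of monotone systems are studied by Boros et al. (2002). Theorem 2 uses Shannon coding, and Theorem 3 is a simple refinement of ordinary bisection. The lower bounds adapt methods from communication and circuit complexity, which are credited where they are used.

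Section 2 defines the problem, and Sect. 3 gives an example. The schemes are presented in Sect. 4 and shown to be optimal in Sect. 5. Section 6 treats branch-and-bound algorithms, and Sect. 7 concludes.

## 2 Problem description

A project has activities $V=\{0,1,\dots,n+1\}$, $n\ge2$, with processing times $p_i\in\mathbb Z_{\ge0}$. Activities $0$ and $n+1$ mark its start and end and have processing time zero. We put $\bar p:=\max_ip_i+1$ and assume $\bar p\ge2$. Given a horizon $\bar d$ and integer time lags $\delta_{ij}$ for $(i,j)\in E$, the time-feasible schedules are

$$\mathcal S_T:=\{S\in\{0,\dots,\bar d\}^V\mid S_0=0,\ S_j-S_i\ge\delta_{ij}\text{ for all }(i,j)\in E\}.$$

Resource $k\in\{1,\dots,m\}$ has a period set $\Pi_k\subseteq\{1,\dots,\bar d\}$ and a capacity $R_k\in\mathbb Z_{\ge0}$. Activity $i$ has a demand $r_{ik}\in\mathbb Z_{\ge0}$ for it. If the activity starts at time $t$, its *usage* of the resource is

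$$u_{ik}(t):=|\{t+1,\dots,t+p_i\}\cap\Pi_k|.$$

A schedule $S\in\mathcal S_T$ is *feasible* if $\sum_ir_{ik}u_{ik}(S_i)\le R_k$ for all $k$. The RCPSP/max-π asks for a feasible schedule that minimizes $S_{n+1}$.

Numbers are encoded in binary, and each $\Pi_k$ is given by its maximal intervals. By $I\ge1$ we denote a number such that, for every activity $i$, the sets $\Pi_k$ with $r_{ik}>0$ have at most $I$ intervals in total.

We call the processing times, demands and capacities the *resource data*. A *usage matrix* is an integer $n\times m$ matrix $x$ with $0\le x_{ik}\le p_i$. Every schedule has the usage matrix $u(S):=(u_{ik}(S_i))$. The *slack* of resource $k$ is

$$s_k(x):=R_k-\sum_{i=1}^nr_{ik}x_{ik}.$$

A usage matrix $x$ is *admissible* if all slacks are nonnegative. It is *maximal* if it is admissible and no other admissible matrix $y$ satisfies $y\ge x$. Both properties can be checked column by column. The number $M$ of maximal matrices depends only on the resource data. A maximal column is determined by its first $n-1$ entries, so $M\le\bar p^{(n-1)m}$.

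Following Watermeyer and Zimmermann (2020), a *start time restriction* $W$ assigns a set $W_i\subseteq\{0,\dots,\bar d\}$ to each activity. Let $\mathcal S_T(W)$ consist of the time-feasible schedules with $S_i\in W_i$ for all $i$, and let $\mathcal S(W)$ consist of the feasible ones among them. They proved that $\mathcal S_T(W)$ is empty or has a componentwise least element $\min\mathcal S_T(W)$. They also showed how to decide emptiness and find this element in time $O(|V||E|(\mathcal B+1))$, where $\mathcal B$ is the total number of gaps in the sets $W_i$.

An *enumeration tree* is a finite rooted tree whose nodes carry start time restrictions with the following properties.

- **(E1)** At the root, $\mathcal S(W)$ contains all feasible schedules.
- **(E2)** At an inner node, $\mathcal S(W)$ is the union of the sets $\mathcal S(W')$ of its children.
- **(E3)** At a leaf, either $\mathcal S(W)=\emptyset$ or $\min\mathcal S_T(W)$ is feasible. In the second case, this schedule is the *candidate* of the leaf.

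Every feasible schedule $S$ lies in some leaf, and the candidate $S'$ of that leaf satisfies $S'\le S$. Every enumeration tree is therefore complete and sound: it has an optimal candidate if the instance is feasible, and no candidate otherwise.

The tree is *binary* if each node has at most two children. It is *partition-based* if the sets $\mathcal S_T(W')$ of the children of each node $W$ are disjoint subsets of $\mathcal S_T(W)$. The scheme behind (1) generates trees of this kind.

## 3 Numerical example

Consider three activities with processing time 3 that must finish by time 6. There is one resource, with $\Pi_1=\{1,2,3\}$, capacity 9 and demands $4,2,1$. Activity $i$ starts at some $S_i\in\{0,\dots,3\}$ and has usage $3-S_i$. Four of the 64 usage vectors are maximal, and the admissible vectors can be partitioned into four boxes.

| Box of usage vectors | Maximal vector | Earliest start times | Duration |
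|---|---|---|---|
| $\{0\}\times[0,3]\times[0,3]$ | $(0,3,3)$ | $(3,0,0)$ | 6 |
| $\{1\}\times[0,1]\times[0,3]$ | $(1,1,3)$ | $(2,2,0)$ | 5 |
| $\{1\}\times\{2\}\times[0,1]$ | $(1,2,1)$ | $(2,1,2)$ | 5 |
| $\{2\}\times\{0\}\times[0,1]$ | $(2,0,1)$ | $(1,3,2)$ | 6 |

Each box is settled by one relaxation, and the shortest duration is 5.

The choice of splits matters. If we first separate usage zero of the third activity from the rest, that part contains no maximal vector. Yet it needs three boxes, with upper corners $(0,3,0)$, $(1,2,0)$ and $(2,0,0)$. Our main scheme never creates such a part.

## 4 Enumeration schemes

### 4.1 Bisection of usage ranges

A node is described by a *box* $[l,h]$, the set of usage matrices $x$ with $l\le x\le h$. Its start time restriction $W(l,h)$ is given by

$$W_i:=\{t\in\{0,\dots,\bar d\}\mid l_{ik}\le u_{ik}(t)\le h_{ik}\text{ for all }k\}\qquad(i=1,\dots,n),$$

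with $W_0$ and $W_{n+1}$ unrestricted. Thus $\mathcal S_T(W(l,h))$ consists of the time-feasible schedules with $u(S)\in[l,h]$.

The lower corner $l$ will always be admissible. To *tighten* the box, we replace $h_{ik}$ by $\min\{h_{ik},\,l_{ik}+\lfloor s_k(l)/r_{ik}\rfloor\}$ whenever $r_{ik}>0$. This removes no admissible matrix, and afterwards all pairs $(i,k)$ satisfy

$$r_{ik}(h_{ik}-l_{ik})\le s_k(l).\tag{2}$$

For each resource $k$, order the activities $1,\dots,n$ by nonincreasing demand, breaking ties by increasing index. Activity $i$ is *free* for $k$ if $l_{ik}<h_{ik}$. If $s_k(h)<0$, some free activity has positive demand, because $s_k(l)\ge0$. We then call the first free activity the *leading activity* of $k$.

For $r_{ik}>0$, define

$$\alpha_{ik}:=\max\left\{l_{ik},\ \left\lfloor\frac{R_k-\sum_{j\ne i}r_{jk}h_{jk}}{r_{ik}}\right\rfloor\right\}.\tag{3}$$

If $s_k(h)<0$ and $i$ is leading, then $l_{ik}\le\alpha_{ik}<h_{ik}$. Algorithm 1 branches on the leading activity and bisects the range from $\alpha_{ik}$ to $h_{ik}$.

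> **Algorithm 1: Enumeration scheme**
>
> 1. Let $\Omega$ contain the box of all usage matrices, and set $\Phi:=\emptyset$.
> 2. If $\Omega=\emptyset$, return $\Phi$. Otherwise remove a box $[l,h]$ from $\Omega$ and tighten it.
> 3. If $\mathcal S_T(W(l,h))=\emptyset$, go to step 2. Otherwise set $S:=\min\mathcal S_T(W(l,h))$.
> 4. If $S$ is feasible, add it to $\Phi$ and go to step 2.
> 5. Choose any resource $k$ that $S$ violates. Let $i$ be its leading activity, and set $c:=\lfloor(\alpha_{ik}+h_{ik})/2\rfloor$.
> 6. Add to $\Omega$ the two boxes in which the range of $(i,k)$ is replaced by $[l_{ik},c]$ and by $[c+1,h_{ik}]$. Go to step 2.

Step 5 is well defined, since $s_k(h)\le s_k(u(S))<0$. For the analysis, call a box *regular* if its lower corner is admissible and every matrix that is maximal among the admissible matrices of the box is maximal overall. A regular box contains at least one maximal matrix. The proof of Theorem 1 rests on the two lemmas that follow it.

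**Theorem 1** *For every instance and all choices in step 5, Algorithm 1 generates a binary partition-based enumeration tree with at most $M$ leaves and depth at most $(n-1)m\lceil\log\bar p\rceil$. Each node is processed in polynomial time.*

*Proof* The root box is regular. Tightening changes neither the lower corner nor the admissible matrices of a box, so it preserves regularity. By Lemma 1, so does step 6. Hence all boxes are regular.

Tightening removes no feasible schedule, and step 6 partitions the box. This gives (E1) and (E2) and shows that the tree is partition-based. Steps 3 and 4 give (E3). The boxes of the leaves are pairwise disjoint, and each contains a maximal matrix, so there are at most $M$ leaves. The depth bound follows from Lemma 2.

The function $u_{ik}$ is piecewise linear, with at most four breakpoints per interval of $\Pi_k$. Each $W_i$ is therefore a union of polynomially many intervals, which can be computed in polynomial time. Thus the relaxation is solved in polynomial time. □

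**Lemma 1** *Let $[l,h]$ be regular with $s_k(h)<0$. Let $i$ be the leading activity of $k$, and suppose that (2) holds for the pair $(i,k)$. If $l_{ik}\le a\le b\le h_{ik}$ and $b\ge\alpha_{ik}$, then replacing the range of $(i,k)$ by $[a,b]$ gives a regular box.*

*Proof* The new lower corner is admissible by (2). Let $x$ be maximal among the admissible matrices of the new box. It suffices to show that $x$ is also maximal among those of $[l,h]$.

Suppose that it is not. Then one entry of $x$ can be raised by one without leaving $[l,h]$ or losing admissibility. This step must leave the new box. So the entry is $(i,k)$, and we have $x_{ik}=b$ and $s_k(x)\ge r_{ik}$.

Any $j\ne i$ with $x_{jk}<h_{jk}$ would be free, and hence would satisfy $r_{jk}\le r_{ik}\le s_k(x)$. We could then raise $x_{jk}$ within the new box, contrary to the choice of $x$. Therefore $x_{jk}=h_{jk}$ for all $j\ne i$. Now $s_k(x)\ge r_{ik}$ reads

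$$r_{ik}(b+1)\le R_k-\sum_{j\ne i}r_{jk}h_{jk}.$$

This gives $\alpha_{ik}\ge b+1$, a contradiction. □

**Lemma 2** *On any path of the tree, a pair $(i,k)$ is selected at most $\lceil\log(p_i+1)\rceil$ times. It is never selected if $i$ is the last activity in the order of $k$.*

*Proof* Only pairs with $r_{ik}>0$ are selected. Along a path, $l$ never decreases and $h$ never increases. By (3), $\alpha_{ik}$ never decreases. So $w:=h_{ik}-\alpha_{ik}+1$ never increases, and initially $w\le p_i+1$.

When the pair is selected, $w\ge2$. In the two children, $w$ becomes at most $c-\alpha_{ik}+1=\lceil w/2\rceil$ and at most $h_{ik}-c=\lfloor w/2\rfloor$, respectively. This proves the first claim.

If the last activity were leading, it would be the only free one. Then (2) would imply $s_k(h)\ge0$, so $k$ could not have been chosen. □

### 4.2 Weighted splits

If the capacities are small, $\log M$ can be much less than $nm\log\bar p$. We can bring the depth close to $\log M$ by treating several resources of an activity at once. Recall that $\Delta$ is the largest number of distinct positive demands for one resource.

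**Theorem 2** *Every instance has a binary partition-based enumeration tree with at most $M$ leaves and depth at most $\log M+n\min\{m,\Delta\}$. Each branching splits a single set $W_i$, and the tree can be generated in pseudo-polynomial time per node.*

*Proof* Let $K(\rho,i)$ be the set of resources $k$ for which $r_{ik}$ is the $\rho$-th largest of the distinct positive demands for $k$. A *stage* is a pair $(\rho,i)$ with $K(\rho,i)\ne\emptyset$. There are at most $n\min\{m,\Delta\}$ stages. Starting from the box of all usage matrices, every path passes through the stages in lexicographic order. Each resource $k$ thus meets its activities of positive demand in the order of Sect. 4.1.

In stage $(\rho,i)$, we first tighten the current box $Y=[l,h]$. For every $k\in K(\rho,i)$ with $s_k(h)<0$ and $l_{ik}<h_{ik}$, we cut the range of $(i,k)$ into the interval $[l_{ik},\alpha_{ik}]$ and the single values $\alpha_{ik}+1,\dots,h_{ik}$. The combinations of these pieces partition $Y$ into *cells*, which enter the next stage.

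We maintain two invariants. The current box is regular, and if $s_k(h)<0$, then no activity that $k$ has already met is free for $k$. By the second invariant, $i$ is leading for every resource whose range is cut. Lemma 1, applied to one column after another, shows that all cells are regular. If a piece has more than one value, it is $[l_{ik},\alpha_{ik}]$ with $\alpha_{ik}>l_{ik}$. By (3), the new upper corner then has nonnegative slack for $k$. So both invariants persist.

After the last stage, they imply that $h$ is admissible, which gives (E3).

Let $\mu(Z)$ be the number of maximal matrices in a box $Z$. The cells of $Y$ satisfy $\mu(Z)\ge1$ and $\sum_Z\mu(Z)=\mu(Y)$. Discard the cells whose set $W_i$ is empty. If none remains, the node is a leaf. Otherwise the numbers

$$\ell_Z:=\lceil\log(\mu(Y)/\mu(Z))\rceil$$

satisfy $\sum_Z2^{-\ell_Z}\le1$. By Kraft's theorem (Cover and Thomas 2006, Chap. 5), there is a binary tree whose leaves are the remaining cells, with $Z$ at depth at most $\ell_Z$. We insert this tree at the current node. At each of its nodes, $W_i$ is the union of the sets $W_i$ of the cells below, and the other domains are those of $Y$.

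Tightening does not change $\mu$. Along a path, the terms $\log(\mu(Y)/\mu(Z))$ therefore telescope to at most $\log M$, and rounding adds at most one per stage. The leaves have disjoint regular boxes, so there are at most $M$ of them.

At most $\bar d+1$ cells remain in a stage, and they are found by scanning the start times of $i$. Each $\mu(Z)$ is a product of counts for the single columns. A column with slack $s\in\{0,\dots,R_k\}$ is maximal exactly if $x_{jk}=p_j$ for all $j$ with $r_{jk}\le s$. For each $s$, the usual knapsack recursion counts these columns within the ranges of $Z$ in pseudo-polynomial time. □

For example, if all demands are 0 or 1, resource $k$ has at most $n^{R_k}$ maximal columns. The depth is then at most $n+\sum_kR_k\log n$, whatever the processing times.

### 4.3 Period sets with few intervals

If there are many resources, it can be better to bisect the time axis after merging consecutive start times with equal usages.

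**Theorem 3** *Every instance has a binary partition-based enumeration tree of depth at most $n\lceil\log(2\bar pI)\rceil$ in which all sets $W_i$ are intervals. It can be generated in polynomial time per node.*

*Proof* Call $t$ a *change point* of $i$ if $u_{ik}(t+1)\ne u_{ik}(t)$ for some $k$ with $r_{ik}>0$. This inequality holds if and only if exactly one of the periods $t+1$ and $t+p_i+1$ lies in $\Pi_k$. The change points thus form $O(I)$ intervals, which are easy to compute.

For each change point $t$, there is an $s\in\{t+1,\dots,t+p_i\}$ such that exactly one of $s,s+1$ lies in the relevant $\Pi_k$. There are at most $2I$ such values $s$, and hence at most $2p_iI$ change points. They cut $\{0,\dots,\bar d\}$ into at most $2\bar pI$ *runs*, on each of which all consumptions of $i$ are constant.

Each $W_i$ will be a union of consecutive runs, starting with all of them. A node is a leaf if its relaxation is empty or its least schedule is feasible. Otherwise, choose a violated resource $k$. If some activity with $r_{ik}>0$ has at least two runs left, split them into an earlier and a later half. If there is no such activity, all schedules of the node violate $k$, and the node is a leaf. On any path, each activity is split at most $\lceil\log(2\bar pI)\rceil$ times. □

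## 5 Worst-case analysis

### 5.1 Lower bounds for enumeration trees

We first show how to prescribe usages. Let activity $i$ have processing time $p\ge1$, and let $x^0,\dots,x^N\in\{0,\dots,p\}^m$ be a list of vectors. Define *slots* $\tau_j:=\tau_0+2pj$ and the *zone* $\{\tau_0+1,\dots,\tau_N+p\}$. Let $\Pi_k$ contain all periods of the zone except

$$\tau_j+x^j_k+1,\ \dots,\ \tau_j+p\qquad(j=0,\dots,N).$$

Time lags to and from activity $0$ enforce $\tau_0\le S_i\le\tau_N$.

**Lemma 3** *We have $u_{ik}(\tau_j)=x_k^j$. If $\tau_0\le t\le\tau_N$ and $|t-\tau_j|\le p$, then $u_{ik}(t)\ge x^j_k$. For $j\ge1$ and $0\le d\le p$, we have $u_{ik}(\tau_j-d)=\min\{x^j_k+d,\,p\}$.*

*Proof* The first claim is immediate. If the activity starts at a time $t$ as in the second claim, it stays in the zone and meets no block $\{\tau_{j'}+1,\dots,\tau_{j'}+p\}$ with $j'\ne j$. So at most $p-x_k^j$ of its periods lie outside $\Pi_k$. If it starts at $\tau_j-d$, it covers $d$ periods of $\Pi_k$ before block $j$ and $\min\{x^j_k,p-d\}$ periods of $\Pi_k$ within that block. □

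Hence moving a start time to its nearest slot, with ties resolved towards the earlier one, never increases a usage.

Unless stated otherwise, different activities receive disjoint zones, and the sets $\Pi_k$ contain no periods outside the zones. We require $S_{n+1}\ge S_i+p_i$ and let $\bar d$ be the end of the last zone. Activities with equal processing times and equally long lists can be *tied*. This means that time lags force them to have the same offset from their first slots. Tied activities always have the same nearest slot index.

The next proof is a fooling set argument (see Kushilevitz and Nisan 1997).

**Theorem 4** *For all resource data, there are period sets, time lags and a horizon such that every enumeration tree has at least $M$ leaves. In particular, every binary enumeration tree for this instance has depth at least $\log M$.*

*Proof* Give each activity with $p_i\ge1$ the list of all vectors in $\{0,\dots,p_i\}^m$ in decreasing lexicographic order. The other activities in $\{1,\dots,n\}$ start at time zero, and their usage rows are zero.

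Let $x$ be a maximal matrix. Starting each activity at the slot of its row of $x$, with $S_{n+1}=\bar d$, gives a feasible schedule $S^x$. Some leaf has a candidate $S'\le S^x$. Let $y$ be the usage matrix obtained by moving the start times of $S'$ to their nearest slots. By Lemma 3, $y$ is admissible. Since $S'\le S^x$, each row of $y$ is lexicographically at least the corresponding row of $x$.

Suppose that $x$ and $y$ agree in the columns before $k$. Then $y_{ik}\ge x_{ik}$ for all $i$. Column $k$ of $x$ is maximal, so they agree in column $k$ as well. By induction, $y=x$.

The candidate $S'$ thus determines $x$. Different maximal matrices therefore need different leaves. □

For all resource data, Algorithm 1 consequently has the least possible worst-case number of leaves. The depth in Theorem 2 exceeds the least possible worst-case depth by at most $n\min\{m,\Delta\}$.

Now consider all instances with given $n$ and $m$, processing times below $\bar p$, and interval bound $I$. Let $D(n,m,\bar p,I)$ be the least number such that each of them has a binary enumeration tree of at most this depth.

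**Corollary 1** *For all $n\ge2$, $m\ge1$, $\bar p\ge2$ and $I\ge1$, and with absolute constants,*

$$D(n,m,\bar p,I)=\Theta\big(n\min\{m\log\bar p,\ \log(\bar pI)\}\big).$$

*Without a restriction on $I$,*

$$(n-1)m\log\bar p-m\log n\ \le\ D(n,m,\bar p,\infty)\ \le\ (n-1)m\lceil\log\bar p\rceil.$$

*Proof* The upper bounds follow from Theorems 1 and 3.

Put $p:=\bar p-1$. Choose $c$ such that the number $\Lambda$ of vectors in $\{0,\dots,p\}^n$ with sum $c$ is largest. There are at most $n\bar p$ possible sums, so $\Lambda\ge\bar p^{n-1}/n$. Forming pairs of entries with sum $p$ also shows that $\Lambda\ge\bar p^{\lfloor n/2\rfloor}$.

Take processing times $p$ and $m'\le m$ resources with unit demands and capacity $c$. The other resources are not demanded and can be ignored. Theorem 4 gives depth at least $m'\log\Lambda$. With $m'=m$, this proves the second statement.

For the first statement, choose

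$$m':=\min\{m,\ \max\{1,\lfloor\log I/(2\log\bar p)\rfloor\}\}.$$

All activities have the same list, so they may share one zone. Each demanded period set then has at most $\bar p^{m'}$ intervals. If $m'\ge2$, the total is at most $m'\bar p^{m'}\le\bar p^{2m'}\le I$.

If $m'=1$, use instead the single interval $\Pi_1=\{1,\dots,p\}$ with $0\le S_i\le p$. The usages are $p-S_i$. No start time $S_1,\dots,S_n$ of a schedule with total usage $c$ is lower in any feasible schedule below it. So $\Lambda$ leaves are needed again.

In both cases, the depth is at least $m'\lfloor n/2\rfloor\log\bar p$. Finally, either $m'=m$, or $\log(\bar pI)<(2m'+3)\log\bar p\le5m'\log\bar p$. □

Since $\log n\le n-1$, the ratio of the two bounds on $D(n,m,\bar p,\infty)$ tends to one as $\bar p\to\infty$, uniformly in $n$ and $m$.

### 5.2 Comparison with the earlier scheme

The scheme of Watermeyer and Zimmermann (2022, Algorithm 1) works as follows. Let $\underline u_{ik}$ be the least usage over the times in $W_i$ between the earliest and the latest start time of $i$ in $\mathcal S_T(W)$. A node is discarded if these least usages exceed a capacity. Otherwise, if $S=\min\mathcal S_T(W)$ is infeasible, the scheme selects any violated resource $k$ and any activity $i$ with $r_{ik}>0$ and $u_{ik}(S_i)>\underline u_{ik}$. The lower child requires usage at most $\lfloor(u_{ik}(S_i)+\underline u_{ik})/2\rfloor$, and the upper child requires a greater usage.

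Bound (1) covers all such selections. We show that a sharper analysis of this scheme could not give Theorem 1.

**Proposition 1** *Let $n\ge3$, $p:=\bar p-1$, $G:=m\lfloor(n-1)/2\rfloor$, $N:=\min\{p,\,G\lceil\log\bar p\rceil\}$ and $\gamma:=\lfloor p/N\rfloor$. For some instance and some permitted selections, the earlier scheme has depth at least $GN\lfloor\log(\gamma+1)\rfloor$.*

*Proof* All $n$ activities have processing time $p$ and are tied. There are $\lfloor(n-1)/2\rfloor$ *falling* activities and equally many *rising* activities, all with unit demands. The remaining activities are *heavy*, with demands $np+1$. All capacities are $np$.

In slot $j\in\{0,\dots,N\}$, all heavy usages are $p$, so every resource is violated. All rising usages are $j\gamma$. The $G$ falling usages are $p$ in slot $0$. From each slot to the next, one positive falling usage $v$ is replaced by $\lfloor v/2\rfloor$. This is possible because each can be halved $\lceil\log\bar p\rceil$ times.

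Further slots follow slot $N$. In them, the heavy and falling usages are zero, and each rising activity runs through all of $\{0,\dots,p\}^m$, ending with $(p,\dots,p)$.

We follow a path that puts only upper bounds on falling usages and only lower bounds on rising usages. Its least schedule always lies in one of the slots $0,\dots,N$. The feasible schedule in the last slot belongs to every node of the path, so none is discarded. Because of the further slots, $\underline u_{ik}$ is zero for a falling pair and equals the current lower bound for a rising pair.

Suppose that the least schedule lies in slot $j-1$ and that all rising lower bounds are $(j-1)\gamma$. This holds at the root for $j=1$. Select the falling pair that changes from $v$ to $\lfloor v/2\rfloor$ in slot $j$, and take the lower child. Slot $j$ satisfies all bounds. By Lemma 3, every earlier start time has usage greater than $\lfloor v/2\rfloor$ for this pair. So the least schedule moves to slot $j$.

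Every rising pair now has the gap $e:=u_{ik}(S_i)-\underline u_{ik}=\gamma$. Selecting it and taking the upper child keeps $S$ unchanged and replaces $e+1$ by $\lfloor(e+1)/2\rfloor$. Closing all $G$ gaps takes $G\lfloor\log(\gamma+1)\rfloor$ steps and restores the hypothesis for $j+1$. We do this for $j=1,\dots,N$. □

If $p\le G\lceil\log\bar p\rceil$, this depth is $\Omega(nm\bar p)$. If $p\ge(G\lceil\log\bar p\rceil)^2$, then $\gamma+1>\sqrt p$, and the depth is $\Omega(n^2m^2\log^2\bar p)$. Thus both terms of (1) occur. The proposition makes no claim about the particular priority rules used in that paper's experiments.

## 6 Branch-and-bound algorithms

A branch-and-bound algorithm also prunes by the best known duration and applies consistency tests. Lemmas 1 and 2 concern only the boxes, so the bounds of Theorem 1 on depth and leaves survive these additions. Theorem 4 need not survive them. We therefore turn to infeasible instances, on which no upper bound is ever found.

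A *refutation tree* starts with $W_i=\{0,\dots,\bar d\}$ for all $i$. At each node, any number of *deletions* may be made. A time $t$ may be deleted from $W_i$ if there is one resource that is violated by every $S\in\mathcal S_T(W)$ with $S_i=t$. This includes the case that no such $S$ exists. After the deletions, either some $W_i$ is empty and the node is a leaf, or one set $W_i$ is split into two arbitrary parts.

This model covers all four consistency tests of Watermeyer and Zimmermann (2022), iterated to a fixed point. On infeasible instances, it covers their branch-and-bound algorithm and the schemes of Theorems 1 and 3.

**Theorem 5** *There are constants $\kappa>0$, $n_0$ and $I_0$ with the following property. In each case below, there is an infeasible instance for which every refutation tree has at least the stated number of nodes.*

- *(a) For $n\ge2$, $m\ge4$ and $\bar p\ge2$, with $I$ unrestricted: $\ \bar p^{\lfloor n/2\rfloor(m-3)}/(4m^3)$.*
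- *(b) For $n\ge2$ and $\bar p\ge2$, with $m=I=2$: $\ \bar p^{\,n-2}/(2n^2)$.*
- *(c) For $n\ge n_0$ and $I\ge I_0$, with unit processing times and suitable $m,\bar d\le nI$: $\ I^{\kappa n}$.*

Part (a) combines the translation of protocols into formulas (Karchmer and Wigderson 1990) with counting in the manner of Riordan and Shannon (1942). Part (b) is in the spirit of Jeroslow (1974). Part (c) encodes the parity contradictions of Tseitin (1968), whose algebraic hardness is due to Grigoriev (1998). Its rank argument is a direct version, for this case, of the method of Razborov (1990), Pitassi and Robere (2017) and de Rezende et al. (2020).

*Proof* Put $p:=\bar p-1$. In each part, we fix a family of time-feasible *test schedules* with $S_{n+1}=\bar d$. Each test schedule follows one path of the tree until a deletion removes it. All test schedules removed by one deletion violate a common resource. Activities that a construction does not need have no demands and start at time zero.

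**(a)** Let $g:=\lfloor n/2\rfloor$ and $Q:=\bar p^{\,g}$. Let $C$ be a largest set of vectors in $\{0,\dots,Q-1\}^m$ with equal coordinate sum. Then $|C|\ge\max\{2,\,Q^{m-1}/m\}$.

For each partition of $C$ into nonempty sets $A$ and $B$, we build an instance with two tied groups of $g$ activities, all with processing time $p$. Within a group, the demands for every resource are $1,\bar p,\dots,\bar p^{\,g-1}$. By listing digits to base $\bar p$, we can give a slot of a group any consumption vector in $\{0,\dots,Q-1\}^m$.

The first group has one slot for each $a\in A$, with consumptions $a_k$. The second has one for each $b\in B$, with consumptions $Q-1-b_k$. All capacities are $Q-1$. The test schedule with slots $a$ and $b$ violates resource $k$ exactly if $a_k>b_k$. Such a $k$ exists, because $a\ne b$ and their sums agree. By Lemma 3, the instance is infeasible.

For a restriction $W$, let $B_W$ consist of those $b$ whose start times in the second group are allowed by $W$. Let $A_W$ consist of those $a$ for which the start times of all other activities are allowed. The test schedules in $\mathcal S_T(W)$ then correspond to $A_W\times B_W$. Working backwards through a refutation tree, we construct a function $f_W:C\to\{0,1\}$ that is 1 on $A_W$ and 0 on $B_W$.

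- If some $W_i$ is empty, then $A_W$ or $B_W$ is empty, and a constant function suffices.
- At a split within the second group, take the conjunction of the two functions of the children. At any other split, take their disjunction.
- Suppose that a deletion justified by resource $k$ removes $a$ from $A_W$. Then $a_k>b_k$ for all $b\in B_W$. For each such $a$, put the rule "if $z_k=a_k$, return 1" in front of the function obtained so far, where $z$ is the argument. If a deletion removes $b$ from $B_W$, use "if $z_k=b_k$, return 0" instead.

There are only $P:=mQ\ge8$ different conditions. A repeated condition within the rules of one node can be dropped. A node is therefore described by a list of at most $P$ rules and one of four types: $0$, $1$, conjunction or disjunction. This leaves at most $4(2P+1)^P\le2^{2P^2}$ possibilities.

The descriptions of the nodes in preorder determine the function at the root, which is the indicator function of $A$. No such sequence is a proper prefix of another. If every instance has a tree with at most $L$ nodes, it follows that

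$$2^{2P^2L}\ge2^{|C|}-2\ge2^{|C|/2}.$$

Hence $L\ge|C|/(4P^2)\ge Q^{m-3}/(4m^3)$.

**(b)** Take processing times $p$, unit demands, $0\le S_i\le p$ and $\bar d=2p$. Let $\Pi_1=\{p+1,\dots,2p\}$ and $\Pi_2=\{1,\dots,p\}$. The usages of activity $i$ are $S_i$ and $p-S_i$.

Choose $c\ge1$ such that at least $\bar p^{n-1}/n$ vectors in $\{0,\dots,p\}^n$ have sum $c$. Set $R_1:=c-1$ and $R_2:=np-c$. The two resources require $\sum_{i=1}^nS_i\le c-1$ and $\sum_{i=1}^nS_i\ge c$, so the instance is infeasible.

All vectors in $\{0,\dots,p\}^n$ serve as test schedules. Those removed by one deletion form a product set. If this set contains a vector with sum $c$, the common violated resource is the first one. All vectors of the set then have sum at least $c$, so the given vector is its least element.

Each deletion thus removes at most one vector with sum $c$. At one node, at most $n\bar p+2\le2n\bar p$ deletions remove any test schedule. The bound follows.

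**(c)** By Bollobás (1988), there is an $\eta>0$ with the following property. For every sufficiently large even $\nu$, there is a 3-regular graph on $\nu$ vertices in which $|\partial U|\ge\eta|U|$ whenever $|U|\le\nu/2$. Here $\partial U$ is the set of edges leaving the vertex set $U$. Take the largest even $\nu\le n/3$ and such a graph with edge set $F$, so that $|F|=3\nu/2$. Put $q:=\lfloor(I/12)^{1/6}\rfloor$.

Each edge $e$ has two unit activities. Each of them is confined to its own $q$ consecutive periods, and we write $a_e,b_e\in\{1,\dots,q\}$ for their positions. All choices $(a,b)$ are test schedules.

Let $J$ be the $q\times q$ all-ones matrix, and let $H:=J-2\,\mathrm{Id}$, which has entries $\pm1$. Choose signs $\varepsilon_v$ for the vertices with product $-1$, and define

$$\chi_v(a,b):=\varepsilon_v\prod_{e\ni v}H(a_e,b_e).$$

For each vertex $v$ and each placement of its six activities with $\chi_v=-1$, introduce one resource. Its period set consists of the six occupied periods, these six activities have demand one, and the capacity is five. It is violated exactly by this placement.

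Since $\prod_v\chi_v=-1$, the instance is infeasible. An activity demands at most $2q^6$ resources, which have at most $12q^6\le I$ intervals in total. Also $m\le\nu q^6\le nI$ and $\bar d=3\nu q\le nI$.

Consider the matrix $\Psi:=\sum_{|U|\le\nu/2}\Psi_U$, with rows $a$ and columns $b$, where

$$\Psi_U(a,b):=\prod_{e\in F}H(a_e,b_e)\prod_{v\in U}\chi_v(a,b).$$

Up to sign, $\Psi_U$ is the Kronecker product with factor $J$ for $e\in\partial U$ and factor $H$ for the other edges. Hence $\operatorname{rank}\Psi_U\le q^{|F|-|\partial U|}$.

Let $X\subset\mathbb R^q$ be the space of vectors with sum zero. On $X$, the matrix $J$ vanishes and $H$ acts as multiplication by $-2$. Every nonempty $U$ in the sum has $\partial U\ne\emptyset$. So $\Psi$ acts on $X^{\otimes F}$ as multiplication by $(-2)^{|F|}$, and

$$\operatorname{rank}\Psi\ge(q-1)^{|F|}\ge(q/2)^{|F|}.$$

The test schedules removed by one deletion form a submatrix on which $\chi_v=-1$ for one fixed $v$. On it, $\Psi_U$ cancels with $\Psi_{U\cup\{v\}}$ whenever $v\notin U$ and $|U|<\nu/2$. Only terms with $|U|=\nu/2$ remain. This submatrix of $\Psi$ therefore has rank at most $2^\nu q^{|F|-\eta\nu/2}$.

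At one node, at most $nq+2\le2nq$ deletions remove any test schedule. A tree with $L$ nodes thus partitions $\Psi$ into at most $2nqL$ such submatrices. Rank is subadditive, so

$$L\ge\frac{q^{\eta\nu/2}}{2^{5\nu/2}\cdot2nq}.$$

For sufficiently large $n$ and $I$, this is at least $q^{\eta\nu/8}$, and we have $\nu\ge n/4$ and $q\ge I^{1/7}$. This proves (c) with $\kappa=\eta/224$. □

A binary tree with $L$ nodes has depth at least $\log L-1$. Let $n$ be sufficiently large. If $m\ge2$ and $I$ is unrestricted, parts (a) and (b) show that refutation trees need depth $\Omega(nm\log\bar p)$ in the worst case. If $I\ge2$ and $m$ is unrestricted, parts (b) and (c) give $\Omega(n\log(\bar pI))$. These bounds match Theorems 1 and 3.

## 7 Conclusions

We have reduced the depth of partition-based enumeration for the RCPSP/max-π from (1) to $(n-1)m\lceil\log\bar p\rceil$, with the same relaxation and polynomial time per node. For enumeration without pruning by the objective value, the new scheme has exactly the optimal worst-case number of leaves for all resource data. In the same setting, we have determined the optimal worst-case depth up to a constant factor for all values of $n$, $m$, $\bar p$ and $I$.

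For refutation trees, we have shown that the two depth bounds are optimal separately. We have not shown that their minimum is optimal when $m$ and $I$ are restricted together. These lower bounds also do not cover tests that combine several resources, or branching on relations between activities. Finally, all our results concern the worst case, and the performance of the schemes on benchmark instances remains to be tested.

## References

Alvarez-Valdes R, Crespo E, Tamarit JM, Villa F (2008) GRASP and path relinking for project scheduling under partially renewable resources. Eur J Oper Res 189(3):1153–1170

Ball MO, Provan JS (1988) Disjoint products and efficient computation of reliability. Oper Res 36(5):703–715

Bollobás B (1988) The isoperimetric number of random regular graphs. Eur J Comb 9(3):241–244

Boros E, Elbassioni K, Gurvich V, Khachiyan L, Makino K (2002) Dual-bounded generating problems: all minimal integer solutions for a monotone system of linear inequalities. SIAM J Comput 31(5):1624–1643

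Böttcher J, Drexl A, Kolisch R, Salewski F (1999) Project scheduling under partially renewable resource constraints. Manag Sci 45(4):543–559

Cover TM, Thomas JA (2006) Elements of information theory, 2nd edn. Wiley, Hoboken

de Rezende SF, Meir O, Nordström J, Pitassi T, Robere R, Vinyals M (2020) Lifting with simple gadgets and applications to circuit and proof complexity. In: Proceedings of FOCS 2020. arXiv:2001.02144

Grigoriev D (1998) Tseitin's tautologies and lower bounds for Nullstellensatz proofs. In: Proceedings of FOCS 1998

Jeroslow RG (1974) Trivial integer programs unsolvable by branch-and-bound. Math Program 6:105–109

Karchmer M, Wigderson A (1990) Monotone circuits for connectivity require super-logarithmic depth. SIAM J Discrete Math 3(2):255–265

Kushilevitz E, Nisan N (1997) Communication complexity. Cambridge University Press, Cambridge

Peled UN, Simeone B (1985) Polynomial-time algorithms for regular set-covering and threshold synthesis. Discrete Appl Math 12(1):57–69

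Pitassi T, Robere R (2017) Strongly exponential lower bounds for monotone computation. In: Proceedings of STOC 2017

Razborov AA (1990) Applications of matrix methods to the theory of lower bounds in computational complexity. Combinatorica 10(1):81–93

Riordan J, Shannon CE (1942) The number of two-terminal series-parallel networks. J Math Phys 21:83–93

Schirmer A (1999) Project scheduling with scarce resources: models, methods, and applications. Kovač, Hamburg

Tseitin GS (1968) On the complexity of derivation in propositional calculus. In: Studies in constructive mathematics and mathematical logic, Part II, pp 115–125

Watermeyer K, Zimmermann J (2020) A branch-and-bound procedure for the resource-constrained project scheduling problem with partially renewable resources and general temporal constraints. OR Spectr 42(2):427–460

Watermeyer K, Zimmermann J (2022) A partition-based branch-and-bound algorithm for the project duration problem with partially renewable resources and general temporal constraints. OR Spectr 44:575–602

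Watermeyer K, Zimmermann J (2023) A constructive branch-and-bound algorithm for the project duration problem with partially renewable resources and general temporal constraints. J Sched 26:95–111
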